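# Patterns and Gibbs Partitions: The Redundancy of Mixtures of Generalized Ewens Laws

Claude

*Autonomous unpublished manuscript*

**Abstract—** As a code for the patterns of i.i.d. sequences of length $n$, the Ewens sampling formula has redundancy $\Omega(n)$. We determine how much can be gained by replacing its block weights with arbitrary ones and mixing the resulting Gibbs laws. When $n$ is known, the best mixture of $N$ Gibbs laws has redundancy $\Theta(n/\log^2(2N)+n^{1/3})$, both in the worst case and on average. We also find the order for patterns with at most $m$ distinct symbols, for all $N$ and all $2\le m\le n$. A corresponding result holds for infinite mixtures, with a Vapnik–Chervonenkis dimension in place of $\log N$. As consequences, every mixture of Gibbs-type priors and every homogeneous normalized random measure has average redundancy at least $cn$, where $c>0$ is an absolute constant.

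## I. INTRODUCTION

In language modeling, genetics and species sampling, the alphabet is unknown and may be as large as the sample. Information theory handles such data by compressing their *pattern*, which records only which observations coincide [3]. Bayesian statistics models the same object as an exchangeable random partition. The partition models in common use are built from products with one factor for each block, the simplest being the Ewens sampling formula. We ask how well such models can compress.

Santhanam and Madiman [1, Theorem 1] showed that every Ewens law has worst-case redundancy $\Omega(n)$. They also showed that tuning its parameter gives sublinear redundancy on patterns with fewer than $n/\log n$ distinct symbols. Santhanam, Sarwate and Woo [2] extended this range to $O(n(\log\log n)^2/\log n)$ symbols. For Pitman–Yor laws they obtained redundancy $\Theta(n)$ at fixed parameters, and $o(n)$ after tuning on patterns with $o(n)$ symbols. Unrestricted codes, in contrast, achieve $n^{1/3}$ up to logarithmic factors [4], [5].

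These results concern particular block weights. We allow arbitrary weights, which gives the class of *Gibbs laws*, and we allow mixtures of them. For each $n$, the least redundancy of a mixture of $N$ Gibbs laws turns out to be
$$\Theta\Big(\frac{n}{\log^2(2N)}+n^{1/3}\Big). \tag{1}$$
Thus the linear lower bound of [1] holds for every bounded number of components, whatever their weights, and it holds on average. Polynomially many components save only a factor of order $\log^2 n$.

In Section III, we prove (1) as a case of Theorem 1, which also accounts for the number of distinct symbols and so strengthens both halves of the theorem in [1]. The main new tool is a reflection inequality valid for all weights. We then determine the redundancy of the tuned Ewens law itself, up to an additive $O(m+\log n)$ on patterns with at most $m$ symbols.

In Section IV, we treat arbitrary mixtures over a family of weights of bounded dimension. These include all Gibbs-type priors, with any hyperprior on their parameters. In Section V, we deduce a linear lower bound for homogeneous normalized random measures. Section II collects the background.

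## II. PRELIMINARIES

Throughout, $n\ge2$ and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute.

### A. The universal compression approach

We identify a pattern $\psi$ of length $n$ with a partition of $\{1,\dots,n\}$. Its number of blocks, or distinct symbols, is $k$, and its block sizes are $n_1,\dots,n_k$. Put $A(\psi)=n!/\prod_i n_i!$.

For a discrete distribution $p$, let $p(\psi)$ be the probability that $n$ independent draws have pattern $\psi$. For a probability law $q$ on patterns, define
$$\hat R_m(q)=\sup_p\max_{\psi:\,k\le m}\log\frac{p(\psi)}{q(\psi)},\qquad \bar R_m(q)=\sup_{|\mathrm{supp}\,p|\le m}D(p\|q),$$
where $D$ is the relative entropy between pattern laws. Clearly $\bar R_m\le\hat R_m$. The worst-case redundancy of [1] is $\hat R_n$, and the average redundancy over all sources lies between $\bar R_n$ and $\hat R_n$. We will use the fact that the negative part of $\log(p/q)$ has $p$-expectation at most 1.

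An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Hence the vector $X$ of counts from a source on $K\le n$ symbols satisfies
$$H(X)\le \tfrac K2\log(n/K)+CK. \tag{2}$$
The next lemma is a version of the lower bounds of [6], [7].

**Lemma 1:** For every $q$, $2\le m\le n$ and $1\le K\le m$,
$$\bar R_m(q)\ge\tfrac K2\log(n/K^3)-CK-\log n,\qquad \bar R_m(q)\ge c\log n.$$

*Proof:* Draw $p$ uniformly from the simplex on $K$ symbols. Then $X$ is uniform on $\binom{n+K-1}{K-1}\ge(n/K)^{K-1}$ values. Giving each sequence with pattern $\psi$ the mass $q(\psi)/K!$ defines a subprobability on sequences. Also, a pattern is at least as likely under $p$ as any sequence producing it. Thus $\mathbb E D(p\|q)\ge I(p;X)-\log K!$, and (2) gives the first claim.

For $K=2$, one count determines the other, so the same argument gives $\frac12\log n-C$. Finally, the pattern laws of a constant source and of a fair coin are at total variation distance at least $1/2$. Pinsker's inequality therefore gives $\bar R_m(q)\ge1/8$. ∎

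### B. The statistical approach

A *Gibbs law* with weight $w:\{1,2,\dots\}\to[0,\infty)$ is a probability law of the form [8]
$$q(\psi)=\frac{V_k}{A(\psi)}\prod_{i=1}^k w(n_i),\qquad V_k\ge0.$$
Both $V$ and $w$ may depend on $n$. The Ewens law $q_\theta$ has $w(j)=1/j$ and $V_k\propto\theta^k$.

Let $Z_k(t)=\sum\prod_{i\le k}w(y_i)$, summed over positive integer vectors $y$ with total $t$. The patterns with $k$ blocks have total probability $V_kZ_k(n)/k!\le1$. So, whenever $q(\psi)>0$,
$$A(\psi)q(\psi)\le k!\,\frac{\prod_i w(n_i)}{Z_k(n)}. \tag{3}$$

Given a positive sequence $a$ with $|a|=\sum_ja(j)<\infty$, take an independent Poisson number of blocks of each size $j$, with mean $a(j)$. Condition on the total size being $n$, and choose a pattern with these block sizes uniformly. The result is a Gibbs law $q_a$ with weight $a$, and
$$q_a(\psi)\ge\tilde q_a(\psi):=\frac{e^{-|a|}}{A(\psi)}\prod_i a(n_i). \tag{4}$$
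Here $\tilde q_a$ is the probability before conditioning.

Write
$$f_\lambda(j)=\frac{\lambda^j}{j!\,(e^\lambda-1)},\qquad j\ge1,$$
for the Poisson law conditioned to be positive. Call $a$ *admissible* if it is a finite sum $\sum_l\gamma_lf_{\lambda_l}$ with $\gamma_l,\lambda_l>0$.

For admissible $a$, the law $q_a$ is a mixture of pattern laws of i.i.d. sources, that is, of Kingman's paintboxes. To see this, take a Poisson number of symbols of rate $\lambda_l$, with mean $\gamma_l/(1-e^{-\lambda_l})$. Give each symbol a Poisson count with its rate. The positive counts form the Poisson collection of blocks above. Given the rates and the total $n$, the counts are multinomial.

### C. The approach through permanents

Poisson sampling and the grouping of rates on a square-root scale were applied to patterns in [4], [5]. With $\lambda_x=np_x$, we have
$$n^np(\psi)=\prod_in_i!\sum_{|S|=k}\ \prod_{x\in S}(e^{\lambda_x}-1)\ \operatorname{per}\big(f_{\lambda_x}(n_i)\big)_{x\in S,\,i\le k}.$$
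Since $\sum_S\prod_{x\in S}(e^{\lambda_x}-1)\le e^n$ and $n!\le e\sqrt n\,(n/e)^n$,
$$A(\psi)p(\psi)\le e\sqrt n\sup_{\lambda_1+\dots+\lambda_k\le n}\operatorname{per}\big(f_{\lambda_x}(n_i)\big)_{x,i\le k}. \tag{5}$$

Low-rank permanents were applied to pattern likelihoods in [9], and the extremal problem at bounded rank is studied in [10]. We need only the following estimate, for which we claim no novelty. Its proof combines Sinkhorn scaling with a complex Gaussian argument of the kind used in [11].

**Lemma 2:** If $U$ is a $k\times k$ matrix with positive entries and rank at most $r+1$, then
$$\operatorname{per}U\le(k+1)^{r+1}e^{1-k}\prod_i\sum_xU_{xi}.$$

*Proof:* By Sinkhorn's theorem, $U_{xi}=\alpha_xB_{xi}\beta_i$ with $\alpha,\beta$ positive and $B$ doubly stochastic. The arithmetic–geometric mean inequality gives $\prod_i\sum_xU_{xi}\ge\prod_x\alpha_x\prod_i\beta_i$. It therefore suffices to bound $\operatorname{per}B$.

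Since $B$ has operator norm 1, we can write $B=FG^{\mathsf T}$, where $F,G$ have $r+1$ columns and norm at most 1. Let $z$ be a standard complex Gaussian vector in $\mathbb C^{r+1}$. Wick's formula and the same mean inequality give
$$\operatorname{per}B=\mathbb E\prod_x(Fz)_x\prod_i\overline{(Gz)_i}\le\frac{\mathbb E\|z\|^{2k}}{k^k}=\binom{k+r}{r}\frac{k!}{k^k}.$$
Now use $\binom{k+r}r\le(k+1)^r$ and $k!/k^k\le\sqrt k\,e^{1-k}$. ∎

## III. PATTERNS AND FINITE MIXTURES OF GIBBS LAWS

For integers $d\ge1$ and $2\le m\le n$, set
$$d_*=\min\{d,m,\lfloor n^{1/3}\rfloor\},\qquad M=\min\{m,\lfloor n/d_*^2\rfloor\},\qquad L=M\log\frac{2n}{Md_*^2}. \tag{6}$$
We always have $d_*\le M$, and $M\le8d_*$ whenever $d_*<d$. Also $\log n\le L+3\log M=O(L)$.

**Theorem 1:** Let $2\le m\le n$, $N\ge1$ and $d=1+\lfloor\log N\rfloor$. Let $R$ be the infimum of either $\hat R_m(q)$ or $\bar R_m(q)$ over all mixtures $q$ of at most $N$ Gibbs laws. Then
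$$R=\frac M2\log\frac n{Md_*^2}+O(M+\log n)\qquad\text{and}\qquad R=\Theta(L).$$
The upper bounds are attained with components that are mixtures of paintboxes, chosen according to $n$, $m$ and $N$.

Taking $m=n$ gives (1). If $m\to\infty$ and $md_*^2=o(n)$, the theorem gives the leading constant as well: $R\sim\frac m2\log\frac n{md_*^2}$.

### A. The lower bound

For a weight $w$ and $1\le j<\sigma$, put
$$h_\sigma(j)=\sqrt{w(j)w(\sigma-j)},\qquad r_{w,\sigma}(j)=\frac{h_\sigma(j)}{\sum_{l=1}^{\sigma-1}h_\sigma(l)},$$
with $0/0=0$. Conditioning on the sum of two block sizes would bound a Gibbs probability by one probability factor per pair. The following inequality gives two factors per pair.

**Lemma 3 (Reflection):** Let $x_1,\dots,x_k$ be positive integers with sum $t$ and $\prod_lw(x_l)>0$. Let $2s\le k$ and $\sigma_i=x_{2i-1}+x_{2i}$. Then
$$\frac{\prod_lw(x_l)}{Z_k(t)}\le t\prod_{i=1}^sr_{w,\sigma_i}(x_{2i-1})^2.$$

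*Proof:* The case $s=0$ is trivial. By keeping only the terms of $Z_k(t)$ that agree with $x$ in the unpaired coordinates, we may assume $k=2s$.

Let $Y$ be the set of vectors $y$ with sum $t$ and $1\le y_{2i-1},y_{2i}<\sigma_i$ for all $i$. Replace both coordinates of each pair $i$ by their differences from $\sigma_i$. The new total is $2t-t=t$, so this map is an involution of $Y$. Averaging each term of $Z_k(t)$ indexed by $Y$ with its image gives
$$Z_k(t)\ge\sum_{y\in Y}\prod_ih_{\sigma_i}(y_{2i-1})h_{\sigma_i}(y_{2i})=\prod_i\Big(\sum_jh_{\sigma_i}(j)\Big)^2\Pr\Big\{\sum_iB_i=\sum_i(\sigma_i-B_i')\Big\},$$
where all $B_i,B_i'$ are independent with laws $r_{w,\sigma_i}$.

These laws are symmetric about $\sigma_i/2$. The two sums are therefore i.i.d. on $\{1,\dots,t\}$, and they coincide with probability at least $1/t$. Finally, $\prod_lw(x_l)=\prod_ih_{\sigma_i}(x_{2i-1})^2$. ∎

*A random source.* Take $K=2J\le m$ symbols arranged in $J$ pairs, and put $\mu=n/K$. For an integer $T\ge1$, let $\xi_0,\dots,\xi_{T-1}$ be independent and uniform on $(0,1)$. Give the symbols of pair $i$ the probabilities
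$$\xi_{i\bmod T}/J\qquad\text{and}\qquad(1-\xi_{i\bmod T})/J.$$
Let $X$ be the count vector, $P$ its law given $\xi$, and $\sigma_i=X_{2i-1}+X_{2i}$. Divide the pairs into consecutive *rows* of $T$ pairs, the last possibly shorter.

The vector $\sigma$ is independent of $\xi$, and a binomial variable with a uniform parameter is uniform. Hence:

(∗) Given $\sigma$, the counts $X_{2i-1}$ in any one row are independent and uniform on $\{0,\dots,\sigma_i\}$.

*Proof of the lower bounds in Theorem 1:* We show that, for every even $K$ with $2\le K\le M$,
$$\bar R_m(q)\ge\frac K2\log\frac n{Kd_*^2}-C(K+\log n). \tag{7}$$
Note that $\min(d,K)\le8d_*$. If $K\le d$, Lemma 1 gives (7). Otherwise use the random source with $T=d<K$.

Its symbols fall into at most $2T$ groups of equal probability. If $k_g$ symbols of group $g$ appear, permuting them gives $\prod_gk_g!\ge k!\,(2T)^{-K}$ equally likely sequences with the same pattern. Thus
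$$A(\psi)p(\psi)\ge k!\,(2T)^{-K}P(X).$$

Extend $r_{w,\sigma}$ by the value 1 at $0$ and at $\sigma$, so that its total mass is at most 3. Apply (3), and apply Lemma 3 to the pairs in which both counts are positive. This yields
$$A(\psi)q(\psi)\le k!\,n\max_w\prod_{i=1}^Jr_{w,\sigma_i}(X_{2i-1})^2,$$
where the maximum is over the weights of the components.

By (∗), for each fixed $w$ the product of $(\sigma_i+1)r_{w,\sigma_i}(X_{2i-1})/3$ over a row has mean at most 1. By Jensen's inequality, the expected logarithm of its maximum over $w$ is at most $\log N\le T$. There are at most $J/T+1$ rows.

Since $\sigma_i$ is binomial with parameters $n$ and $1/J$, we have $\mathbb E(\sigma_i+1)^{-1}\le J/(n+1)$. Hence $\mathbb E\log(\sigma_i+1)\ge\log\mu$, and
$$\mathbb E\max_w\sum_i\log r_{w,\sigma_i}(X_{2i-1})\le-J\log\mu+CK.$$
Combining these bounds with (2),
$$\mathbb E\log\frac{p(\psi)}{q(\psi)}\ge K\log\mu-\frac K2\log\mu-K\log T-CK-\log n.$$
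This proves (7).

Taking $K=2\lfloor M/2\rfloor$ gives the first lower bound of the theorem, which is trivial if $M=1$. For the second, take an even $K\in[\varepsilon M/2,\varepsilon M]$, where $\varepsilon$ is a small absolute constant. Then
$$\log\frac n{Kd_*^2}\ge\log\frac{2n}{Md_*^2}+\log\frac1{2\varepsilon}, \tag{8}$$
and the last term absorbs $CK$ in (7). So $\bar R_m(q)\ge cL-C\log n$. Together with $\bar R_m(q)\ge c\log n$, this gives $\bar R_m(q)=\Omega(L)$. If no such $K$ exists, then $M$ is bounded, $L=O(\log n)$, and Lemma 1 suffices. ∎

### B. The upper bound

Say that a list of positive rates $\lambda_1,\dots,\lambda_k$ is *covered by $a$ at cost $\eta$* if, for all positive integers $j_1,\dots,j_k$,
$$\operatorname{per}\big(f_{\lambda_x}(j_i)\big)\le e^{\eta-|a|}\prod_ia(j_i).$$
The empty list is covered at cost $|a|$.

Suppose two lists are covered by $a,a'$ at costs $\eta,\eta'$. Expanding the permanent along the rows of the first list shows that their concatenation is covered by $a+a'$ at cost $\eta+\eta'$. We may therefore cover a list one piece at a time.

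For integers $s\ge1$, let $I_s=((s-1)^2,s^2]$, and let $z_s=s^2-s+\frac12$ be its midpoint. Inequalities between sequences are understood pointwise.

**Lemma 4:** For each $s$ there is an admissible $E_s$ with $|E_s|\le C$ such that $|f_z(j)|\le E_s(j)$ for all $j\ge1$ and all complex $z$ with $|z-z_s|\le2s-1$. Each $f_z(j)$ is analytic on this disc.

*Proof:* First take real rates. If $0\le\lambda\le1$, then $f_\lambda(j)\le1/j!\le2f_1(j)$, with $f_0$ defined by continuity.

For $t\ge2$, the function $y\mapsto jy-e^y$ exceeds its chord on $[\log(t-1)^2,\log t^2]$ by at most $\frac{t^2}8\big(\frac2{t-1}\big)^2\le2$. It follows that
$$f_\lambda\le2e^2\big(f_{(t-1)^2}+f_{t^2}\big)\qquad(\lambda\in I_t).$$

For complex $z$,
$$|f_z(j)|=f_{|z|}(j)\,\frac{e^{|z|}-1}{|e^z-1|}.$$
If $s\ge3$, then $\operatorname{Re}z\ge s^2/6$ and $|\operatorname{Im}z|\le2s$ on the disc. Hence $|z|-\operatorname{Re}z\le12$, and the last fraction is at most $2e^{12}$. If $s\le2$, the disc contains no zero of $e^z-1$ except the origin, where the singularity is removable. The fraction is then bounded by compactness.

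In all cases $s-2\le\sqrt{|z|}\le s+1$. So we may take $E_s=C\sum_{t\ge1,\,|t-s|\le2}f_{t^2}$. ∎

Fix an integer $1\le\delta\le\min(m,n^{1/3})$, and put
$$M'=\min\{m,\lfloor n/\delta^2\rfloor\},\qquad u=M'/\delta\ge1.$$

**Lemma 5:** There are $e^{O(\delta)}$ admissible sequences, each of mass $O(M')$, with the following property. Every list of at most $M'$ rates with sum at most $n$ is covered by one of them at cost $\frac{M'}2\log\frac n{M'\delta^2}+O(M')$.

*Proof:* Let $\tau=\lceil\sqrt{n/(M'\delta^2)}\rceil$. For $0\le l\le\sqrt n$, let $k_l$ count the rates with $\sqrt\lambda\in(l\tau,(l+1)\tau]$. Then $\sum k_l\le M'$ and $\sum k_ll^2\le M'\delta^2$, so $\sum k_ll\le M'\delta$.

Put $c_l=\lfloor k_l/u\rfloor$. Since $\sum c_l(l+1)\le2\delta^2$, the sequence $(c_l)$ encodes a partition of an integer at most $2\delta^2$. By the Hardy–Ramanujan bound, there are $e^{O(\delta)}$ possibilities. Define
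$$b_l=u\big(c_l+(1+l/\delta)^{-2}\big),\qquad F_l=\sum_{l\tau<s\le(l+1)\tau}E_s,\qquad a_l=b_lF_l/\tau.$$
Then $\sum b_l\le3M'$, $|a_l|\le Cb_l$ and $k_l/b_l\le2(1+l/\delta)^2$.

Every rate in cell $l$ has $f_\lambda\le F_l$, so the permanent for that cell is at most $k_l!\prod_iF_l(j_i)$. The cell is therefore covered by $a_l$ at cost
$$k_l\log(\tau k_l/b_l)+Cb_l\le k_l\log(2\tau)+2k_ll/\delta+Cb_l.$$
Sum over $l$. The covering sequence $\sum_la_l$ depends only on $(c_l)$. ∎

When there are many more than $M'$ symbols, even a constant cost per symbol is too much. For the small rates we therefore match moments, as in entropy bounds for mixture densities [12].

**Lemma 6:** Suppose $M'=\lfloor n/\delta^2\rfloor$. There are $e^{O(\delta)}$ admissible sequences with the following property. Every list of at most $n$ rates in $(0,\delta^2]$ with sum at most $n$ is covered by one of them at cost $O(M')$.

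*Proof:* First fix $s$ and an integer $b\ge1$, and consider lists of $k\le bu$ rates in $I_s$. Write $y=(\lambda-z_s)/(2s-1)$, so that $|y|\le1/2$. By Lemma 4 and Cauchy's estimate,
$$f_\lambda=\sum_{\nu\ge0}y^\nu g_\nu,\qquad |g_\nu(j)|\le E_s(j).$$
Let $r=\lceil\log_2(2b)\rceil$ and $U_\lambda=\sum_{\nu<r}y^\nu g_\nu+E_s/b$. The sequences $U_\lambda$ span a space of dimension at most $r+1$, and
$$f_\lambda\le U_\lambda\le f_\lambda+2E_s/b.$$

Classify the lists by the integers $\lfloor u^{-1}\sum_xy_x^\nu\rfloor$ for $0\le\nu<r$. There are at most $(2b+1)^r\le\exp(C\log^2(2b))$ classes. Choose a representative $(\lambda'_x)$ of each. Every list in its class satisfies
$$\sum_xU_{\lambda_x}\le\sum_xU_{\lambda'_x}+(r+1)uE_s\le\sum_xf_{\lambda'_x}+(r+3)uE_s=:a.$$
The lengths of the two lists differ by at most $u$, by the case $\nu=0$. So $|a|\le k+Cru$. Lemma 2, applied to $(U_{\lambda_x}(j_i))$, shows that the list is covered by $a$ at cost
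$$|a|-k+1+(r+1)\log(k+1)\le Cu\log^2(2b).$$

Now take a list as in the statement. For $s\le\delta$, let $k_s$ count its rates in $I_s$, and put $b_s=1+\lfloor k_s/u\rfloor$. On $I_s$ we have $s^2\le2+2\lambda$. Thus $\sum k_ss^2\le4n\le8u\delta^3$, and $\sum b_ss^2\le9\delta^3$. Young's inequality gives
$$\sum_{s\le\delta}b_s^{1/4}\le\sum_{s\le\delta}\Big(\frac{b_ss^2}{\delta^2}+(\delta/s)^{2/3}\Big)\le12\delta.$$

In particular, $\sum_s\log^2(2b_s)=O(\delta)$. The number of possible vectors $(b_s)$ is at most
$$e^{12\delta}\Big(\sum_{b\ge1}e^{-b^{1/4}}\Big)^\delta=e^{O(\delta)}.$$
Covering each cell as above therefore uses $e^{O(\delta)}$ sequences in all, at total cost $O(u\delta)=O(M')$. ∎

*Proof of the upper bounds in Theorem 1:* Consider a list of at most $m$ rates with sum at most $n$. If $M'=m$, apply Lemma 5. Otherwise at most $M'$ rates exceed $\delta^2$, so apply Lemma 5 to these and Lemma 6 to the rest.

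This gives a family $\mathcal A$ of at most $e^{C_1\delta}$ admissible sequences, for an absolute constant $C_1\ge1$. By (4), (5) and $\delta\le M'$, the uniform mixture $q$ of the laws $q_a$, $a\in\mathcal A$, satisfies
$$\hat R_m(q)\le\frac{M'}2\log\frac n{M'\delta^2}+O(M'+\log n). \tag{9}$$

If $d_*\ge1+C_1$, choose $\delta=\lfloor(d_*-1)/C_1\rfloor$, so that $|\mathcal A|\le N$.

Otherwise choose $\delta=1$. Then $M'=m$, and $\mathcal A$ consists of boundedly many sequences of mass $O(m)$. Their sum covers every list at an extra cost $O(m)$, so (9) holds with a single component.

In both cases $\delta\le d_*\le C\delta$. If $M=m$, then $M'=m$. If $M<m$, then $M'$ and $M'\log\frac n{M'\delta^2}$ are both at most $n/\delta^2=O(M)$. Either way, the right side of (9) is at most
$$\frac M2\log\frac n{Md_*^2}+O(M+\log n)=O(L).\qquad∎$$

### C. The Ewens sampling formula

The same estimates give a sharp form of the second half of [1, Theorem 1].

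**Theorem 2:** Let $2\le m\le n$, $\ell=\log(1+n/m)$ and $\theta=m/\ell$. Then
$$\hat R_m(q_\theta)=\frac m2\log\frac nm+m\log\ell+O(m+\log n).$$
The same lower bound holds even if $\theta$ is chosen after seeing the pattern.

*Proof:* We have $q_\theta=q_a$ for $a(j)=\theta z^j/j$ with $z=n/(n+m)$. Here $|a|=m$ and $z^n\ge e^{-m}$.

Also $f_\lambda(j)\le j^{-1/2}$. This follows from $f_\lambda(j)\le1/j!$ for $\lambda\le1$, and from Stirling's bound for $\lambda\ge1$. For $k\le m$, (4) and (5) now give
$$\frac{p(\psi)}{q_\theta(\psi)}\le e^{2m+1}\sqrt n\,k!\,(\ell/m)^k\prod_i\sqrt{n_i}\le e^{2m+1}\sqrt n\,\big(2\ell\sqrt{n/m}\big)^m.$$

Conversely, let $p$ be uniform on $m$ symbols, and let $\psi$ have $m$ blocks of sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Stirling's formula gives $A(\psi)p(\psi)\ge m!\,(c\sqrt{m/n})^m$.

For $w(j)=1/j$, restricting the first $m-1$ parts to be at most $n/m$ gives $Z_m(n)\ge(\ell/2)^{m-1}/n$. Also $\prod_iw(n_i)\le(2m/n)^m$. Substitute these bounds in (3), which holds for every $\theta$. ∎

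Together with Theorem 1, this shows that the best Ewens law has $\hat R_m=o(n)$ exactly when $m=o(n)$. It also identifies the price of the Ewens weights. They lose $m\log\ell+O(m+\log n)$ against the best single Gibbs law.

## IV. PATTERNS AND PARAMETRIC FAMILIES

### A. The dimension of a family of weights

A hyperprior usually produces infinitely many components, so counting them says nothing. To a weight $w$ we associate instead the set
$$\mathcal C_w=\{(\sigma,j,j'):\ 1\le j,j'<\sigma\le n,\ \ w(j)w(\sigma-j)\le w(j')w(\sigma-j')\}.$$
It records how $w$ ranks the ways of splitting $\sigma$ observations between two blocks. The *dimension* of a family $\mathcal W$ of weights is the Vapnik–Chervonenkis dimension of $\{\mathcal C_w:w\in\mathcal W\}$.

A family of $N$ weights has dimension at most $\log_2N$. A positive family in which $\log w$ is affine in $d$ real parameters has dimension at most $d+1$, because its sets are cut out by a linear space of functions of dimension at most $d+1$.

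We use the following standard bound [13]. For a class of sets of Vapnik–Chervonenkis dimension at most $d$, where $d\ge1$, and independent $Y_1,\dots,Y_T$,
$$\mathbb E\sup_{\mathcal C}\Big|\sum_i\big(\mathbf 1\{Y_i\in\mathcal C\}-\Pr\{Y_i\in\mathcal C\}\big)\Big|\le C\sqrt{dT}. \tag{10}$$
Its proof by symmetrization and chaining does not require identical distributions.

### B. Redundancy in terms of dimension

**Theorem 3:** Let $d\ge1$ and $2\le m\le n$, and let $L$ be as in (6). Every mixture $q$ of Gibbs laws whose weights lie in a family of dimension at most $d$ satisfies $\bar R_m(q)\ge cL$. Some such mixture satisfies $\hat R_m(q)\le CL$. In particular, the optimal order for $m=n$ is $n/d^2+n^{1/3}$.

*Proof:* For the upper bound, use Theorem 1 with $N=2^d$. As in the last step of its proof, reducing $d$ by a bounded factor increases $L$ by at most a bounded factor.

For the lower bound, use the random source of Section III-A with $T=C_2d$, where $C_2$ is a large absolute integer. Suppose for now that $T$ divides $J$ and that $\mu\ge T^2$.

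*Step 1: every weight fits many pairs poorly.* Given $\sigma$, draw fresh independent variables $X_i'$, uniform on $\{0,\dots,\sigma_i\}$. Set
$$\beta_i(w)=\Pr\{(\sigma_i,X_{2i-1},X_i')\in\mathcal C_w\mid X\}.$$
Call pair $i$ *poor* for $w$ if $\sigma_i\ge\mu$ and $\beta_i(w)\ge1/10$. Both counts of a poor pair are positive, and at least $\mu/10$ values of $h_{\sigma_i}$ are as large as $h_{\sigma_i}(X_{2i-1})$. Hence
$$r_{w,\sigma_i}(X_{2i-1})\le10/\mu.$$

By (∗) and symmetry, whenever $\sigma_i\ge\mu$,
$$\mathbb E[\beta_i(w)\mid\sigma]\ge\frac12\Big(\frac{\sigma_i-1}{\sigma_i+1}\Big)^2\ge0.4.$$
Define
$$\Delta=\sup_w\Big|\sum_i\big(\beta_i(w)-\mathbb E[\beta_i(w)\mid\sigma]\big)\Big|,\qquad B=\#\{i:\sigma_i<\mu\}.$$
Apply (10) in each row, conditionally on $\sigma$, and use Jensen's inequality over the $X_i'$. This gives $\mathbb E\Delta\le CJ\sqrt{d/T}$. Chebyshev's inequality gives $\mathbb EB\le2J/\mu$. For large $C_2$, then, $\mathbb E(\Delta+2B)\le J/100$.

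Every weight has at least $0.3J-\Delta-2B$ poor pairs. So, with probability at least $0.9$, every weight in the family has at least $s=\lceil J/5\rceil$ poor pairs.

*Step 2: an upper bound on the mixture.* For a count vector $x$ with $k$ positive entries, let $\psi$ be any pattern with those block sizes. Define
$$Q(x)=\frac{(K-k)!}{K!}A(\psi)q(\psi),\qquad\bar P(x)=\frac{(K-k)!}{K!}A(\psi)p(\psi).$$
These are the laws obtained by giving the blocks distinct random labels from $\{1,\dots,K\}$, after discarding patterns with more than $K$ blocks. Thus $Q$ is a symmetric subprobability, and $\bar P$ is the symmetrization of $P$.

Let $S$ range over the unions of $s$ pairs, of which there are at most $2^K$. Write $Q(x_{S^c})$ and $P(x_S)$ for marginals.

Consider one component, with labeled version $Q'$, and an $S$ consisting of pairs that are poor for its weight. Replacing $x_S$ by any positive vector with the same sum leaves $k$ unchanged. Lemma 3, applied to $x_S$, therefore gives $Q'(x)\le n(10/\mu)^{2s}Q'(x_{S^c})$. Summing over $S$ and integrating over the components, we obtain on the event of Step 1
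$$Q(X)\le n(10/\mu)^{2s}\sum_SQ(X_{S^c}). \tag{11}$$

*Step 3: a lower bound on the source.* Let $P_S^\circ$ be the symmetrization of the marginal of $P$ on $S^c$. At least a fraction $2^{-K}$ of all permutations preserve $S$. At least a fraction $(2T)^{-2s}$ of the permutations of $S$ preserve the symbol probabilities. Given their totals, $X_S$ and $X_{S^c}$ are independent under $P$. Consequently
$$\bar P(x)\ge2^{-K}(2T)^{-2s}\,P(x_S)\,P_S^\circ(x_{S^c}). \tag{12}$$

The ratio $Q(X_{S^c})/P_S^\circ(X_{S^c})$ is a symmetric function of $X_{S^c}$, so its mean under $P$ is at most 1. Next,
$$G(x_S)=\prod_{l\in S}\frac{e^{-|x_l-np_l|/\sqrt\mu}}{3\sqrt\mu}$$
is a subprobability, so $G(X_S)/P(X_S)$ also has mean at most 1. Finally, $\mathbb E\sum_l|X_l-np_l|\le K\sqrt\mu$.

By Markov's inequality and a union bound, with probability at least $0.7$ we have, for all $S$,
$$Q(X_{S^c})\le e^{CK}P_S^\circ(X_{S^c}),\qquad P(X_S)\ge e^{-CK}\mu^{-s}.$$
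Combine these bounds with (11) and (12). With probability at least $0.6$,
$$\log\frac{p(\psi)}{q(\psi)}=\log\frac{\bar P(X)}{Q(X)}\ge s\log\frac\mu{T^2}-CK-\log n.$$
The negative part of the left side has mean at most 1, and $s\ge K/10$. Hence
$$\bar R_m(q)\ge\frac K{20}\log\frac n{Kd^2}-C(K+\log n). \tag{13}$$

*Step 4: the choice of $K$.* Fix a small absolute constant $\varepsilon\le C_2^{-2}$. Suppose $\varepsilon M\ge2T$. Then $M>8d$, so $d_*=d$. Let $K$ be the largest multiple of $2T$ not exceeding $\varepsilon M$. Then $K\ge\varepsilon M/2$ and $\mu\ge d^2/\varepsilon\ge T^2$. Now (13), (8) and Lemma 1 give $\bar R_m(q)\ge cL$.

If $\varepsilon M<2T$, then $M=O(d_*)$. In this case Lemma 1 gives (7) for every code, and we conclude as in Section III-A. ∎

The *Gibbs-type priors* of Gnedin and Pitman [14] give Gibbs laws with
$$j!\,w(j)=(1-\alpha)(2-\alpha)\cdots(j-1-\alpha),\quad\alpha<1,\qquad\text{or}\qquad j!\,w(j)=1.$$
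They include the Dirichlet, Pitman–Yor and normalized generalized gamma processes.

**Corollary 1:** Every mixture $q$ of Gibbs-type priors, even one depending on $n$, satisfies $\bar R_m(q)\ge cm\log(2n/m)$ for $2\le m\le n$.

*Proof:* The ratio $w(j+1)/w(j)$ equals $(j-\alpha)/(j+1)$ or $1/(j+1)$. So $\log w$ is strictly convex, affine or strictly concave. Accordingly, $w(j)w(\sigma-j)$ is strictly increasing, constant or strictly decreasing in $|j-\sigma/2|$. At most three sets $\mathcal C_w$ occur, so the dimension is at most 1. Apply Theorem 3. ∎

By Theorem 2, no such mixture improves on one well-chosen Ewens law by more than a constant factor. This applies in particular to the weakly universal mixture of [2].

## V. PATTERNS AND NORMALIZED RANDOM MEASURES

Another generalization of the Dirichlet process normalizes the jumps of a subordinator. Let $\rho$ be an infinite measure on $(0,\infty)$ with $\int\min(s,1)\,\rho(ds)<\infty$, and put
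$$a_v(j)=\int\frac{(vs)^je^{-vs}}{j!}\,\rho(ds),\qquad\Phi(v)=|a_v|=\int(1-e^{-vs})\,\rho(ds).$$
In the notation of (4), the *homogeneous normalized random measure* with Lévy measure $\rho$ has the pattern law [15]
$$q(\psi)=n\int_0^\infty\tilde q_{a_v}(\psi)\,\frac{dv}v. \tag{14}$$
Since $\rho$ is arbitrary, we have no a priori bound on the dimension of $\{a_v\}$. However, only a few values of $v$ matter, and this lets us apply Theorem 1.

**Theorem 4:** There is an absolute constant $c>0$ such that the law (14) satisfies $\bar R_n(q)\ge cn$ for every such $\rho$ and every $n\ge2$.

*Proof:* Fix $\varepsilon\le1/8$, let $n$ be large in terms of $\varepsilon$ alone, and suppose that $\bar R_n(q)\le\varepsilon^2n$. We construct a small finite mixture that contradicts Theorem 1.

Let $\mathcal E$ be the set of patterns with more than $\varepsilon n$ blocks. Each has more than $\varepsilon n/2$ blocks of size at most $2/\varepsilon$. Put $g(v)=\sum_{j\le2/\varepsilon}a_v(j)$. Fubini's theorem gives $\int_0^Va_v(j)\,dv/v\le\Phi(V)$, so
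$$\int_{\{\Phi\le t\}}g(v)\,\frac{dv}v\le\frac{2t}\varepsilon. \tag{15}$$

In the Poisson model defining $\tilde q_{a_v}$, the number $Y$ of these small blocks is Poisson with mean $g=g(v)$. The identity $\mathbb E[YF(Y)]=g\,\mathbb EF(Y+1)$ and Chernoff's bound give
$$\tilde q_{a_v}(\mathcal E)\le g\,e^{1-\varepsilon n/2+(e-1)g},\qquad\tilde q_{a_v}(\mathcal E)\le g\,2^ne^{-\Phi(v)/2}.$$
The second bound uses the fact that there are at most $n$ blocks in all.

Let $\mathcal V=\{v:\Phi(v)\le4n,\ g(v)>\varepsilon n/8\}$, and let $q_0$ be the part of (14) with $v\notin\mathcal V$. Use the first bound where $\Phi\le4n$, and the second on each set $\{t<\Phi\le t+1\}$ with integer $t\ge4n$. By (15), for large $n$,
$$q_0(\mathcal E)\le\frac{8n^2}\varepsilon e^{1-\varepsilon n/4}+n2^n\sum_{t\ge4n}\frac{2(t+1)}\varepsilon e^{-t/2}\le e^{-\varepsilon n/5}.$$

Next, let $v_i=e^{i\varepsilon^2}$ for $i\in\mathbb Z$. The function $\Phi$ increases, and each $v^{-j}a_v(j)$ decreases. So if $[v_i,v_{i+1})$ meets $\mathcal V$, then $\Phi\le4n$ and $g\ge\varepsilon n/16$ throughout $[v_{i-1},v_i)$. By (15), the set $I$ of such indices has at most $128\varepsilon^{-4}$ elements. The same monotonicity gives
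$$q-q_0\le ne^{\varepsilon^2n}\sum_{i\in I}q_{a_{v_i}}. \tag{16}$$

Let $q'$ be the uniform mixture of these laws and of the two Ewens laws of Theorem 2 with $m=\lfloor\varepsilon n\rfloor$ and $m=n$. It has $N\le130\varepsilon^{-4}$ components.

Put $\mathcal B=\{\psi\in\mathcal E:q(\psi)\le2q_0(\psi)\}$, so that $q(\mathcal B)\le2e^{-\varepsilon n/5}$. Let $p$ have at most $n$ atoms. Since $D(p\|q)\ge p(\mathcal B)\log(1/q(\mathcal B))-\log2$, we have $p(\mathcal B)\le6\varepsilon$ for large $n$. By Theorem 2 and (16),
$$\log\frac p{q'}\le\begin{cases}Cn&\text{on }\mathcal B,\\ Cn\varepsilon\log(1/\varepsilon)&\text{outside }\mathcal E,\\ \log(p/q)+\varepsilon^2n+\log(2nN)&\text{on }\mathcal E\setminus\mathcal B.\end{cases}$$
Taking expectations gives $\bar R_n(q')\le Cn\varepsilon\log(1/\varepsilon)$.

On the other hand, (1) gives $\bar R_n(q')\ge cn/\log^2(1/\varepsilon)$. These bounds conflict once $\varepsilon$ is a sufficiently small absolute constant. Thus $\bar R_n(q)>\varepsilon^2n$ for all $n$ beyond an absolute threshold. Lemma 1 covers the remaining $n$. ∎

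The codes attaining Theorems 1 and 3 depend on $n$, and we have not addressed their computational cost. Our bounds also leave the leading constant in (1) undetermined.
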